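# How often can bounded exploration be refitted?

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are observed only for accepted applicants, bounded exploration gathers extra labels from a window just below the decision threshold. In the `active debiasing` algorithm of Yang, Liu and Naghizadeh, this window is computed from the same estimates it is meant to correct. We ask how often the estimates can be refitted before sampling noise closes the window. We answer this for the windowed-median update with balanced, symmetric log-concave populations. If refits follow a regular calendar on which batches grow by a factor $1+r_t$ after round $t$, then debiasing is almost sure **if and only if $\sum_t r_t^3=\infty$**. The critical batch size is therefore $\exp(t^{2/3})$, and only $(\log n)^{3/2+o(1)}$ refits can safely be made among the first $n$ applicants. Even on safe calendars, the mean error is at least $(\log n)^{-3-o(1)}$. If the firm instead waits for $S_t$ labels in each window, the transition occurs at $S_t=t/4$, and every constant quota fails with probability one.

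## 1 Introduction

A lender learns whether an applicant repays only by granting the loan. A scoring rule trained on biased records therefore controls the evidence that could correct it. Accepting some rejected applicants restores that evidence, but is expensive when their scores are very low.

Yang, Liu and Naghizadeh (2022, 2025) address this with *bounded exploration*. Their firm explores only between a lower bound $LB_t$ and the threshold $\theta_t$. The bound is placed so that the current estimate for unqualified applicants is the predicted median of this window. After each batch, the firm moves the estimate to the observed median and recomputes the window.

The width of the window is thus itself a noisy estimate. A narrow window yields few labels, and those labels say little about how it should move. This raises a question about a choice every deployment must make: *how often can the firm refit without losing its ability to explore?* One might expect any schedule with batch sizes tending to infinity to work. We show that no polynomial growth rate is enough.

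Our contributions are the following.

1. *An exact criterion for refitting calendars.* On regular calendars, debiasing is almost sure exactly when the cubes of the batch growth rates have an infinite sum (Theorem 1). Otherwise, from every starting point, the window closes near any prescribed score with positive probability.

2. *A limit on the speed of debiasing.* From a biased threshold, no regular calendar brings the mean error below $(\log n)^{-3-o(1)}$ after $n$ applicants (Theorem 2).

3. *Two remedies.* Waiting for a quota of labels in each window works above the sharp threshold $t/4$ (Theorem 3). A minimum window width also works (Proposition 2).

Section 2 discusses earlier work. Sections 3 and 4 give the model and the algorithm. Section 5 treats calendars, Section 6 treats the remedies, and Section 7 discusses limitations. Complete proofs are in the Appendix.

### 1.1 Illustrative example: a lender whose window closes

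Suppose defaulters have scores distributed as $N(7,1)$ and repayers as $N(10,1)$. Biased records put the two medians at $7.9$ and $8.1$. The lender sets its threshold at $8$, re-estimates the first median from $(7.8,8)$, and re-estimates the second from $(8,8.2)$.

With unlimited data, one refit widens the gap between the estimates by about $0.014$. With one label per window, the new gap has standard deviation about $0.08$. The correction is quadratic in the gap, while the noise is linear in it. A small gap is therefore multiplied repeatedly by random factors of mean nearly one, and such products tend to zero unless their variances fall quickly enough. Larger batches reduce the variances, but a shrinking window captures less and less of each batch. Our results determine which effect wins.

## 2 Related work

The closest work is that of Yang et al. (2022, 2025), whose model and exploration bound we use. Theorem 2 of the 2025 paper asserts almost sure debiasing for unimodal features, positive exploration probabilities, and a threshold lying between the two estimates. These hypotheses all hold below. Its proof takes the number of samples in the window to diverge and does not address a window that degenerates. For the update studied here, we show that a condition on the schedule is necessary, and we identify it.

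Yang, Payani and Naghizadeh (2024) give generalization bounds under bounded exploration, without repeatedly refitting the window. Bechavod et al. (2019), Kilbertus et al. (2020) and Wei (2021) design other exploration policies for censored labels.

A closed window is an unstable state at which the noise vanishes, so results on noise-driven escape, such as Pemantle (1990), do not apply. Lamberton, Pagès and Tarrès (2004) showed that the two-armed bandit algorithm can fall into such a *noiseless trap*. Lamberton and Pagès (2005) related trapping to summability of the iterates, and our proof of Theorem 3 uses that idea. Theorem 1 involves a further effect: the state also determines how many observations arrive. This is the source of the cubic criterion.

Collapsing products of mean-one factors also drive model collapse in recursive training (Shumailov et al. 2024, Suresh et al. 2024). In the settings of Xu et al. (2025), polynomial growth of the sample size prevents it. Here every observation is real, yet polynomial growth is insufficient.

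## 3 Model and Preliminaries

Agents arrive as a Poisson process. Each has a score $x\in\mathbb R$ and a label $y\in\{0,1\}$, and the label is revealed only on admission. Let $f^y$ be the density of scores with label $y$. We consider one demographic group.

**Assumption 1.** The labels are equally likely and $f^y(x)=p(x-\omega^y)$, where $\omega^0<\omega^1$ are unknown. The known density is $p=e^{-\psi}$, with $\psi$ even, twice continuously differentiable, and $\psi''>0$.

Gaussian and logistic scores satisfy this assumption.

**Estimates and thresholds.** In round $t=0,1,\dots$ the firm holds estimates $\hat\omega^0_t<\hat\omega^1_t$, starting from an arbitrary fixed pair. Write

$$e^y_t=\hat\omega^y_t-\omega^y,\qquad \theta_t=\frac{\hat\omega^0_t+\hat\omega^1_t}{2},\qquad h_t=\frac{\hat\omega^1_t-\hat\omega^0_t}{2}.$$

The threshold $\theta_t$ minimizes the estimated classification error. The true optimum is $\theta^*=(\omega^0+\omega^1)/2$.

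**Outcomes.** The algorithm *debiases* if $e^0_t,e^1_t\to0$. It *closes* if $h_t\to0$ and $\theta_t$ converges to a finite limit $\theta_\infty$. A firm whose algorithm closes comes to believe that the two populations are identical.

## 4 `Active Debiasing` with a Refitting Schedule

With medians as reference points, Definition 1 of Yang et al. (2025) gives $LB_t=\theta_t-2h_t$. The mirrored bound $UB'_t$ in their appendix is $\theta_t+2h_t$. The two windows are

$$W^0_t=(\theta_t-2h_t,\theta_t),\qquad W^1_t=(\theta_t,\theta_t+2h_t),$$

so $W^y_t$ is centered at $\hat\omega^y_t$.

**Algorithm 1.** Fix exploration probabilities $\epsilon_t\in(0,1]$. Round $t$ has two stages.

- **Stage I: Collect.** Admit all agents with $x\ge\theta_t$, and admit agents in $W^0_t$ with probability $\epsilon_t$. Retain the admitted label-0 scores in $W^0_t$. Retain each label-1 score in $W^1_t$ with probability $\epsilon_t$.
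- **Stage II: Refit.** Set $\hat\omega^y_{t+1}$ to the median of this round's retained label-$y$ scores, dropping the last score if their number is even. If there are none, leave the estimate unchanged.

The label-0 rule is the one described in Section 4 of that paper and used in its convergence proof. We apply it symmetrically to label 1, which preserves the order of the estimates. Section 7 discusses other variants.

There are two natural ways to end a round.

**Definition 1.** Under a *calendar*, the lengths of the rounds are fixed in advance. Let $N_t>0$ be $\epsilon_t$ times the expected number of arrivals of each label in round $t$. Given the past, the retained counts $K^y_t$ are independent Poisson variables with means $N_t\int_{W^y_t}f^y$.

Under a *quota*, odd integers $S_t$ are fixed in advance. The firm waits for $S_t$ retained scores of each label and uses the first $S_t$ of each.

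**Definition 2.** Put $r_t=N_{t+1}/N_t-1$. A calendar is *regular* if $r_t\ge0$, the sequence $r_t$ is eventually nonincreasing, and either $r_t=0$ eventually or $t(1-r_{t+1}/r_t)$ has a finite limit.

Constant, logarithmic, polynomial, stretched exponential and geometric calendars are all regular.

## 5 Theoretical Analysis of Refitting Calendars

### 5.1 When the algorithm debiases

Under a mild growth condition, closing is the only way to fail.

**Proposition 1.** *If $\sum_tN_t^{-2}<\infty$ under a calendar, or $\sum_tS_t^{-2}<\infty$ under a quota, then almost surely the algorithm either debiases or closes.*

The proof is in Appendix B. Our main result determines when closing occurs.

**Theorem 1.** *Consider a regular calendar and any initial estimates.*

**(a)** *If $\sum_tr_t^3<\infty$, then for every nonempty open interval $I$, the algorithm closes with $\theta_\infty\in I$ with positive probability. For fixed $\theta_0$, the probability of closing tends to one as $h_0\to0$.*

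**(b)** *If $\sum_tr_t^3=\infty$, the algorithm debiases almost surely.*

*In particular, the calendar $N_t=\exp(t^a)$, with $0<a\le1$, debiases almost surely if and only if $a\ge2/3$.*

***Proof Sketch.*** The expected number of labels in a narrow window is of order $Z=Nh$. Each round multiplies $Z$ by $1+r$ and by a random factor of mean nearly one and variance of order $\min(Z,1/Z)$. Growth dominates the noise when $Z\ll r$, because most windows are then empty. It also dominates when $Z\gg1/r$, because the medians are then accurate.

A narrow window therefore lingers near $Z=r$ and is updated about once in $1/r$ rounds. A nearly fair process climbs from $r$ to $1/r$ with probability about $r^2$. This suggests an escape rate of $r^3$ per round. Appendix C proves both directions with Lyapunov functions adapted to these two scales. $\square$

The exploration probability enters only through $N_t$, so a firm that lowers $\epsilon_t$ must lengthen its rounds to compensate.

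**Remark 1.** The same criterion decides between closing with positive probability and almost sure debiasing when $\hat\omega^1_t$ is held at its true value and only label 0 is refitted (Appendix C.3). The lower bound and the label-0 update alone produce the transition.

### 5.2 The speed of debiasing

Let $n_t=\sum_{s<t}N_s$, which is at most the expected number of arrivals before round $t$. Pure exploration with the same probabilities would supply about $n_t$ untruncated samples per label, and hence error of order $n_t^{-1/2}$.

**Theorem 2.** *Suppose $\theta_0\ne\theta^*$, and let $P_t=\mathbb P(|\theta_t-\theta^*|\ge|\theta_0-\theta^*|/2)$.*

**(a)** *For every calendar there is $c>0$ such that $P_t\ge c/t^2$ for all large $t$.*

**(b)** *Every regular calendar that debiases almost surely satisfies $t\le(\log n_t)^{3/2+o(1)}$.*

**(c)** *Every regular calendar satisfies $P_t\ge(\log n_t)^{-3-o(1)}$.*

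The proof is in Appendix D. The mean bias $\mathbb E(|e^0_t|+|e^1_t|)$ and the expected excess classification error are both at least a constant times $P_t$. Frequent refits risk closing the window, while infrequent refits give an unlucky window too few chances to reopen.

## 6 Keeping the Window Open: Quotas and Minimum Widths

A quota prevents the sample from shrinking with the window. This reduces the required growth from stretched exponential to linear.

**Theorem 3.** *Consider a quota and any initial estimates.*

**(a)** *If $S_t$ is constant, the algorithm closes almost surely.*

**(b)** *If $\limsup_tS_t/t<1/4$, it closes with positive probability.*

**(c)** *If $\liminf_tS_t/t>1/4$, it debiases almost surely.*

***Proof Sketch.*** On a narrow window the scores are nearly uniform. Noise alone multiplies the gap by a product $M_t$, which is $t^{-1/(4\kappa)+o(1)}$ when $S_t\sim\kappa t$. The quadratic correction lowers the positive quantity $M_t/h_t$ by a multiple of $M_t$ in each round. The window can thus stay narrow forever when $\sum_tM_t$ is finite, and cannot when it is infinite. Appendix E gives the details. $\square$

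The constant $1/4$ does not depend on $p$, on the distance between the populations, or on $\epsilon_t$. Part (a) holds even if the initial estimates are exactly correct.

A firm willing to explore to a fixed minimum depth has a second option. Fix $h_{\min}>0$, and give the window around each estimate the half-width $\max(h_t,h_{\min})$. Keep $\theta_t$ at the midpoint even if the estimates cross. Sample both windows at rate $\epsilon_t$, exploring wherever they lie below $\theta_t$.

**Proposition 2.** *With a minimum width, the algorithm debiases almost surely on every calendar with $\sum_tN_t^{-2}<\infty$.*

The proof is in Appendix B.

## 7 Conclusion, Limitations, and Future Work

When the exploration window is computed from the estimates, the refitting schedule decides whether learning succeeds. We found the transition for regular calendars and for quotas, and showed that a minimum width removes the failure.

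**The model and the update.** We assumed balanced labels, a common symmetric shape, and median reference points. Unequal label frequencies and fairness constraints can move the threshold outside the two estimates, and are not covered. The pseudo-code of Yang et al. (2025) takes a quantile over $[LB_t,\infty)$, and parts of their appendix average over past rounds. Our theorems make no claim about those updates.

**Other schedules.** We have not classified irregular calendars or the boundary case $S_t\sim t/4$. We do not know whether the exponent $3$ in Theorem 2(c) is attained.

**Finite horizons and small groups.** With large batches and well separated initial estimates, we expect closing to be rare over short horizons. We have not quantified this. Doing so would matter for fairness, since under a common calendar the smallest demographic group has the smallest batches.

# Appendix

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before round $t$. Positive constants $c,C$ may change from line to line. We drop the index $t$ when discussing a single round.

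## A One-round estimates

For $v\in(-1,1)$, let $Q_{e,h}(v)$ be the $(1+v)/2$ quantile of $p$ restricted to $(e-h,e+h)$. A refit from an odd number $j$ of scores changes the error $e$ to

$$e'=Q_{e,h}(V),$$

where $V$ is the median of $j$ uniform variables on $(-1,1)$. Its density is proportional to $(1-v^2)^{(j-1)/2}$. Thus $V$ is symmetric, and

$$\mathbb EV^2=\frac1{j+2},\qquad \mathbb EV^8\le\frac C{j^4},\qquad \mathbb P(|V|\le x)\ge x\quad(0\le x\le1).\tag{1}$$

Write $Q_{e,h}(v)=e+h\,u(v)$. Uniformly for bounded $e$ and $h\le1$,

$$c\le u'(v)\le C,\qquad u(v)=v-\frac h2\psi'(e)(1-v^2)+O\big(h^2(1-|v|)\big).\tag{2}$$

To see this, note that the rescaled density on $(-1,1)$ is bounded above and below. This gives the bounds on $u'$ and shows that $1-|u|$ and $1-|v|$ are comparable. The density equals $\frac12(1-h\psi'(e)u)+O(h^2)$, and the remainder integrates to zero. Hence $v=u+\frac h2\psi'(e)(1-u^2)+O(h^2(1-|u|))$, which inverts to (2).

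**Lemma 1.** *Let $d=\mathbb Ee'$ and $w=\min(h,1)^2$. The following hold for all $e$, all $h>0$ and all odd $j$.*

*(a) The mean $d$ lies between $0$ and $e$. For each $\eta>0$ there is $c_\eta\in(0,1]$ such that $|d|\le|e|-c_\eta w$ whenever $|e|\ge\eta$.*

*(b) $\mathbb E(e'-d)^4\le Cw^2/j^2$.*

*Proof.* (a) By symmetry take $e\ge0$. Put $D_{e,h}(v)=\frac12[Q_{e,h}(v)+Q_{e,h}(-v)]$. Then $d=\mathbb ED_{e,h}(V)$ and $D_{0,h}=0$.

The quantile $Q_{e,h}(v)$ increases with $e$, since both endpoints do. The difference $Q_{e,h}(v)-e$ strictly decreases with $e$, since $p(\tilde e+x)/p(e+x)$ strictly decreases in $x$ for $\tilde e>e$. Therefore $0\le D_{e,h}\le e$, and for $e\ge\eta$,

$$e-D_{e,h}(v)\ge g(h,v):=\eta-D_{\eta,h}(v)>0.$$

The function $g$ is continuous. Uniformly on $|v|\le1/2$, it tends to $\eta$ as $h\to\infty$, and by (2), $g/h^2\to\psi'(\eta)(1-v^2)/2>0$ as $h\to0$. So $g/w$ is bounded below on $|v|\le1/2$. This event has probability at least $1/2$ by (1).

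(b) Let $q$ be the restricted density and $m=Q(0)$. Clearly $\sup q\ge1/(2h)$. Also $\sup q\ge p(0)$. This is immediate if the window contains $0$. If its left endpoint is $a\ge0$, it follows from $p(a+x)/p(a)\le p(x)/p(0)$ for $x\ge0$, and the remaining case is symmetric.

The function $v\mapsto q(Q(v))$ has derivative $-\psi'(Q(v))/2$, so it is concave. Since it is also positive, $q(m)\ge\frac12\sup q\ge c/\sqrt w$ and $q(Q(v))\ge(1-|v|)q(m)$. Integrating $Q'=1/(2q(Q))$ gives

$$|Q(v)-m|\le C\sqrt w\log\frac1{1-|v|}\le C\sqrt w\,|v|\Big(1+\log\frac1{1-|v|}\Big).$$

Cauchy–Schwarz and (1) yield $\mathbb E(e'-m)^4\le Cw^2/j^2$. Centering at $d$ costs a factor of at most $16$. $\square$

Define $U^y_t=(\hat\omega^y_{t+1}-\hat\omega^y_t)/h_t\in(-1,1)$. Then

$$h_{t+1}=h_tA_t,\qquad A_t=1+\frac{U^1_t-U^0_t}{2}\in(0,2),\qquad \theta_{t+1}=\theta_t+h_t\frac{U^0_t+U^1_t}{2}.\tag{3}$$

For $R>0$, the *strip* $\mathcal D_R$ is the set of states with $|\theta|\le R$ and $h\le\bar h$, where $\bar h=\bar h(R)\le1$ is sufficiently small.

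**Lemma 2.** *Under a calendar, put $Z_t=N_th_t$. In $\mathcal D_R$, with constants independent of $N_t$:*

*(a) $|\mathbb E_tU^y|\le Ch\min(Z,1)$ and $\mathbb E_t(U^y)^2\le C\min(Z,1)$.*

*(b) $c\min(Z,1/Z)\le\operatorname{Var}_tA\le C/Z$.*

*(c) $\mathbb E_t|\log A|\le CZ$.*

*(d) $\mathbb E_tA\ge1+ch-C/N$.*

*Proof.* The counts $K^y$ have means comparable to $Z$. If $K^y\ge1$, then $U^y=u(V^y)$ as in (2), with $j\in\{K^y-1,K^y\}$. If $K^y=0$, then $U^y=0$, and we set $V^y=0$. The Poisson law gives

$$\mathbb P_t(K^y\ge1)\le C\min(Z,1),\qquad \mathbb E_t(V^y)^2\ge c\min(Z,1/Z),$$

$$\mathbb E_t(V^y)^2+\mathbb P_t(K^y=0)\le\mathbb E_t\frac1{K^y+1}\le\frac CZ.\tag{4}$$

Part (a) follows from (2) and the symmetry of $V^y$.

For (b), the two labels are conditionally independent. Since $u'\ge c$, conditioning on $K^y$ gives $\operatorname{Var}_tU^y\ge c\,\mathbb E_t(V^y)^2$. Also $\operatorname{Var}_tU^y\le\mathbb E_t(U^y-u(0))^2\le C/Z$ by (4).

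For (c), $A=1$ when both counts vanish. In all cases $2>A\ge(1-|U^0|)/2\ge c(1-|V^0|)$. By (1), the mean of $|\log A|$ given the counts is therefore bounded.

For (d), equations (2) and (4) give

$$\mathbb E_tA=1+\frac h4\big[\psi'(e^0)-\psi'(e^1)\big]+O(h/Z)+O(h^2).$$

Here $h/Z=1/N$ and $e^0-e^1=\omega^1-\omega^0-2h$. For small $\bar h$, the bracket is bounded below by a positive constant, and the last term is absorbed. $\square$

**Lemma 3.** *Under either kind of schedule, fix $z\in\mathbb R$ and $\delta>0$. For all sufficiently large $T$ and all $\xi>0$, we have $\mathbb P(|\theta_T-z|<\delta,\ h_T<\xi)>0$.*

*Proof.* The law of the next pair of estimates has a component with positive density on $W^0\times W^1$. This open rectangle contains the states $(\theta+a,h)$ with $|a|<h$, and the states $(\theta,h')$ with $0<h'<2h$. Choose a path that moves $\theta$ to $z$ with $h$ fixed, waits there, and reduces $h$ below $\xi$ in its last step. The rectangles vary continuously with the state, so every neighborhood of this path has positive probability. $\square$

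## B Proofs of Propositions 1 and 2

Fix $\eta>0$ and let $H(e)=(|e|-\eta)_+^4$. In the notation of Lemma 1, put $x=(|e|-\eta)_+$, $x'=(|d|-\eta)_+$ and $\zeta=e'-d$. For $d\ge0$ we have $H(e')\le(x'+\zeta)^4+\zeta^4$, and the case $d<0$ is symmetric. Since $\mathbb E\zeta=0$,

$$\mathbb EH(e')\le x'^4+8x'^2\,\mathbb E\zeta^2+4\,\mathbb E\zeta^4.$$

Lemma 1(a) gives $x'\le(x-c_\eta w)_+$, so $x^4-x'^4\ge x^3(x-x')\ge c_\eta wx^3\min(x,1)$. With Lemma 1(b),

$$\mathbb EH(e')-H(e)\le w\Big(-c_\eta x^3\min(x,1)+\frac{Cx^2}{j}+\frac C{j^2}\Big).\tag{5}$$

The right side is always at most $C_\eta w/j^2$. It is nonpositive when $|e|$ exceeds a constant $R_\eta$.

Under a quota, the drift of $H(e^y_t)$ is thus at most $C_\eta S_t^{-2}$. Under a calendar, if $|e|\le R_\eta$ then $K$ has mean at least $cN\sqrt w$. Since $j^{-2}\le12/((K+1)(K+2))$ for $K\ge1$, we get $\mathbb E[j^{-2};K\ge1]\le C/(N^2w)$. The drift is then at most $C_\eta N_t^{-2}$.

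Adding the tail sum of these bounds to $H(e^y_t)$ gives a nonnegative supermartingale. Hence $H(e^y_t)$ converges almost surely. Taking $\eta=1,\frac12,\frac13,\dots$ shows that $|e^y_t|$ has a finite limit $\ell^y$.

Next fix rationals $0<\eta<R$ and $\delta\in(0,1)$. Consider a late round with $\eta\le|e^y_t|\le R$ and $h_t\ge\delta$. The sample size is large with probability near one. By Lemma 1, $|e^y_t|$ then drops by at least $c_\eta\delta^2/2$ with conditional probability at least $1/2$. By the conditional Borel–Cantelli lemma, infinitely many such rounds would produce infinitely many such drops, contradicting convergence.

So almost surely, $\ell^y>0$ implies $h_t\to0$. The increments of $e^y_t$ then tend to zero, so its sign is eventually constant and it converges. Thus $\theta_t$ converges and the algorithm closes. If instead $\ell^0=\ell^1=0$, it debiases. This proves Proposition 1.

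The argument that $\ell^y>0$ forces the half-width to zero applies to any half-width chosen before the round. With a minimum width that is impossible, which proves Proposition 2. $\square$

## C Proof of Theorem 1

### C.1 Summable cubes

Fix $z\in\mathbb R$ and $\delta\in(0,1)$, and put $R=|z|+2$. Consider rounds late enough that $r_t\le1$ and $r_t$ is nonincreasing. Constants here may depend on $N_0$. Define

$$\rho_t=r_t+N_t^{-1/2},\qquad \nu_t=h_t^2\min(Z_t,1).$$

Since $r_tN_t^{-1/2}\le4(N_t^{-1/2}-N_{t+1}^{-1/2})$, we have $\sum_t\rho_tr_t^2<\infty$.

**Step 1: A Lyapunov function.** For constants $\kappa,L\ge1$ to be chosen, let

$$\Phi_t(x)=1-e^{-\kappa\rho_tx}+L\rho_tr_t\log(1+x/r_t),$$

with the last term equal to zero if $r_t=0$. This function is increasing and concave in $x$. It is also increasing in $\rho_t$ and $r_t$, so $\Phi_{t+1}\le\Phi_t$. We claim that if $|\theta_t|\le R$ and $\kappa\rho_tZ_t\le1$, then

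$$\mathbb E_t\Phi_{t+1}(Z_{t+1})\le\Phi_t(Z_t)+(\kappa+L)\rho_tr_t^2-\nu_t.\tag{6}$$

In this region $h\le1/(\kappa\sqrt N)\le\rho$. For large $\kappa$, the state is therefore in $\mathcal D_R$. The next value $Z'=(1+r)AZ$ lies in $(0,4Z)$, and Lemma 2 gives

$$\mathbb E_t(Z'-Z)\le rZ+CN\nu,\qquad \mathbb E_t(Z'-Z)^2\ge cJ,\qquad\text{where } J=Z\min(Z^2,1).$$

We have $0\le\Phi_t'(Z)\le\kappa\rho+L\rho r/(r+Z)$. On $(0,4Z)$ we also have $-\Phi_t''\ge e^{-4}\kappa^2\rho^2+L\rho r/(16(r+Z)^2)$. Taylor's theorem now bounds the drift by

$$\kappa\rho rZ+L\rho r^2+C(\kappa+L)\rho N\nu-c_1\kappa^2\rho^2J-c_1L\rho r\frac{J}{(r+Z)^2},\tag{7}$$

with $C,c_1$ independent of $\kappa$ and $L$.

Take $L=4\kappa/c_1$. The first term of (7) is handled in three ranges.

- If $Z<r$, it is at most $\kappa\rho r^2$.
- If $r\le Z\le1$, it is cancelled by the last term, because $J/(r+Z)^2\ge Z/4$.
- If $Z>1$, it is at most $\kappa\rho^2J$.

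Moreover $\rho J\ge cN\nu$. For $Z\le1$ this follows from $J=N^2\nu$ and $\rho N\ge\sqrt{N_0}$. For $Z>1$ it follows from $N\nu=Zh\le\rho J$. Hence (7) is at most

$$(\kappa+L)\rho r^2-(c_1\kappa^2-C\kappa)\rho^2J.$$

Finally $\rho^2J\ge c\rho N\nu\ge c\nu$, so a large $\kappa$ gives (6).

**Step 2: Trapping.** Condition on a late round $T$ with $|\theta_T-z|<\delta$. Let $\tau$ be the first $t\ge T$ with $\kappa\rho_tZ_t>1$ or $|\theta_t-\theta_T|>\delta$. Put

$$\chi=\Phi_T(Z_T)+(\kappa+L)\sum_{t\ge T}\rho_tr_t^2.$$

Summing (6) gives, for every $t\ge T$,

$$\mathbb E_T\Phi_{t\wedge\tau}(Z_{t\wedge\tau})+\mathbb E_T\sum_{T\le s<t\wedge\tau}\nu_s\le\chi.$$

An exit of the first kind makes $\Phi_\tau(Z_\tau)>1/2$, so it has probability at most $2\chi$. Before $\tau$, Lemma 2(a) and (3) bound both the absolute conditional mean and the conditional second moment of $\theta_{t+1}-\theta_t$ by $C\nu_t$. Apply Markov's inequality to the drift of $\theta_t$ and Kolmogorov's inequality to its martingale part. An exit of the second kind then has probability at most $C\chi/\delta^2$.

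On $\{\tau=\infty\}$, the drift is absolutely summable and the $L^2$-bounded martingale converges, so $\theta_t$ converges. Also $\nu_t\to0$, which forces $h_t\to0$ because $N_t\ge N_0$. Therefore

$$\mathbb P_T\big(\text{the algorithm closes and }|\theta_\infty-z|<2\delta\big)\ge1-C\chi/\delta^2.\tag{8}$$

**Step 3: Entering the trap.** We can make $\chi$ arbitrarily small by taking $T$ large and then $h_T$ small. Lemma 3 and (8) prove the first assertion of part (a). For the second, take $z=\theta_0$ and note that (3) gives $h_T\le2^Th_0$ and $|\theta_T-\theta_0|\le2^Th_0$. $\square$

### C.2 Divergent cubes

Let $\beta=\lim_tt(1-r_{t+1}/r_t)$. Then $r_t=t^{-\beta+o(1)}$, so divergence of $\sum_tr_t^3$ forces $\beta\le1/3$. Since $r_t$ is bounded,

$$\log N_t\ge t^{2/3-o(1)}.\tag{9}$$

In particular $1/t+1/N_t=o(r_t)$. For large $t$ we have $r_{t+1}\ge(1-1/t)r_t$, and hence $r_{t+1}N_{t+1}\ge(1+r_t/2)r_tN_t$. It follows that $(r_tN_t)^{-1}-(r_{t+1}N_{t+1})^{-1}\ge c/N_t$, and so

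$$\sum_{s\ge t}\frac1{N_s}\le\frac C{r_tN_t}.\tag{10}$$

Fix $R$. We show that from any state in $\mathcal D_R$, at any sufficiently late round $T$, the process leaves $\mathcal D_R$ with probability at least $1/2$.

**Step 1: Reaching the upper scale.** For a small constant $\lambda>0$, set

$$G_t=r_tZ_t-\lambda r_t^2\log(1+r_t/Z_t).$$

In the strip, Lemma 2(d) gives

$$r_{t+1}\mathbb E_tZ_{t+1}\ge(1-1/t)(1+r)(1-C/N)\,rZ\ge(1+r/2)\,rZ.$$

In the second term of $G_{t+1}$, replacing $r_{t+1}$ by $r=r_t$ can only lower $G_{t+1}$. The function $\log(1+r/Z)$ has derivative $-r/(r+Z)$ with respect to $\log Z$. Multiplying $Z$ by $1+r$ therefore lowers it by at least $cr^2/(r+Z)$. A further multiplication by $A$ raises it by at most $|\log A|$. By Lemma 2(c), for small $\lambda$,

$$\mathbb E_tG_{t+1}-G_t\ge\frac{r^2Z}2+\lambda r^2\Big(\frac{cr^2}{r+Z}-CZ\Big)\ge cr^2\Big(Z+\frac{r^2}{r+Z}\Big)\ge cr^3.$$

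Let $\Lambda$ be a large constant. Let $\sigma$ be the first $t\ge T$ at which the state is outside $\mathcal D_R$ or $r_tZ_t\ge\Lambda$. Since $Z_{t+1}\le CZ_t$, the process $G_{t\wedge\sigma}$ is bounded above, given the state at $T$. Thus $\sum_{t\ge T}r_t^3\,\mathbb P_T(\sigma>t)<\infty$, and $\sigma$ is finite almost surely.

**Step 2: Escaping from the upper scale.** Condition on the history at $\sigma$, and suppose the state is still in the strip. Let $\sigma'$ be the first later round at which it leaves the strip or $h_t<h_\sigma/2$. For $\sigma\le t<\sigma'$ we have $Z_t\ge N_th_\sigma/2\ge c\Lambda$. For large $\Lambda$, Lemma 2 then gives

$$\mathbb E_tA_t\ge1+h_t(c-C/Z_t)\ge1+ch_\sigma,\qquad \operatorname{Var}_tA_t\le\frac C{N_th_\sigma}.$$

By (10), the mean-one martingale

$$\Pi_t=\prod_{\sigma\le s<t\wedge\sigma'}\frac{A_s}{\mathbb E_sA_s}$$

has second moment at most $e^{C/\Lambda}$. For large $\Lambda$, Kolmogorov's inequality shows that it stays above $1/2$ forever with probability at least $1/2$. On that event, $h_t>\frac12h_\sigma(1+ch_\sigma)^{t-\sigma}$ up to and including $\sigma'$. The process must therefore leave the strip.

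**Step 3: Conclusion.** Let $E$ be the event that the state stays in $\mathcal D_R$ from a given round onward. We have shown that $\mathbb P_t(E)\le1/2$ for all large $t$. By Lévy's zero–one law, $\mathbb P(E)=0$. Closing is contained in a countable union of such events, so it has probability zero. By (9), Proposition 1 applies, and the algorithm debiases almost surely. $\square$

### C.3 Proof of Remark 1

With $\hat\omega^1_t=\omega^1$ we have $U^1=0$ and $\psi'(e^1)=0$. Lemma 2, Proposition 1, Appendix C.2 and inequality (8) hold with the same proofs. Only Lemma 3 must be replaced. Each round multiplies $h$ by less than $2/3$ with positive probability, so $h_T\le(2/3)^Th_0$ has positive probability. If $\sum_tr_t^3<\infty$, then $r_t\to0$ and $N_T(2/3)^T\to0$. Inequality (8) with $z=\omega^1$ now gives closing with positive probability. $\square$

## D Proof of Theorem 2

(a) Put $\delta=\min(1,|\theta_0-\theta^*|/4)$ and $R=|\theta_0|+2$. Fix a small $\xi\in(0,1)$ and let $t$ be large. With probability at least $c\xi^2/t^2$, round 0 retains exactly one score of each label, both within $\xi\delta/t$ of $\theta_0$. Then $h_1\le\xi\delta/t$ and $|\theta_1-\theta_0|\le\delta/t$.

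Stop at round $t$ or when $h_s$ first exceeds $\delta/t$, whichever comes first. Until then the threshold moves at most $\delta/t$ per round, so the state stays in $\mathcal D_R$. Lemma 2(a) gives $\mathbb E_sh_{s+1}\le(1+C/t)h_s$. The stopped value of $h$ thus has mean at most $e^C\xi\delta/t$, and it exceeds $\delta/t$ with probability at most $e^C\xi$. Choose $\xi$ to make this at most $1/2$. On the remaining event $|\theta_t-\theta_0|\le\delta$, so $P_t\ge c/t^2$.

(b) By Theorem 1, such a calendar has $\sum_tr_t^3=\infty$. Inequality (9) gives $\log n_t\ge\log N_{t-1}\ge t^{2/3-o(1)}$.

(c) If $\sum_tr_t^3=\infty$, combine (a) and (b). Otherwise, Theorem 1(a) with a small interval around $\theta_0$ gives $\liminf_tP_t>0$. $\square$

## E Proof of Theorem 3

Under a quota, the variables $V^y_t$ of Appendix A are independent across labels and rounds. Put $B_t=(V^1_t-V^0_t)/2$. These variables are independent and symmetric, with $|B_t|<1$ and $\mathbb EB_t^2=1/(2(S_t+2))$.

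Since $2(1+B)\ge(1-|V^0|)+(1-|V^1|)$, expansion (2) shows that in $\mathcal D_R$,

$$A=(1+B)(1+hb),\qquad b=\frac{\psi'(e^0)\big(1-(V^0)^2\big)-\psi'(e^1)\big(1-(V^1)^2\big)}{4(1+B)}+O(h),\qquad |b|\le C_2.\tag{11}$$

Decrease $\bar h$ so that $|hb|\le1/2$. For a starting round $T$, let $M_t=\prod_{T\le s<t}(1+B_s)$. While the state is in the strip,

$$\frac{M_{t+1}}{h_{t+1}}=\frac{M_t}{h_t}-\frac{b_t}{1+h_tb_t}\,M_t.\tag{12}$$

**Part (b).** For $\gamma\in(0,1)$, the coefficients of $B^2,B^4,\dots$ in the binomial series of $(1+B)^\gamma$ are negative. By symmetry,

$$\mathbb E(1+B_t)^\gamma\le1-\frac{\gamma(1-\gamma)}{4(S_t+2)}.$$

The nonnegative martingale $M_t^\gamma/\mathbb EM_t^\gamma$ is almost surely bounded. Hence, almost surely,

$$M_t=O\Big(\exp\Big[-\sum_{T\le s<t}\frac{1-\gamma}{4(S_s+2)}\Big]\Big).$$

If $\limsup_tS_t/t<1/4$, a small $\gamma$ shows that $\Sigma:=\sum_{t\ge T}M_t$ is finite almost surely. It is independent of the state at round $T$.

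Suppose $|\theta_T|\le R-1$ and $h_T\Sigma\le\min(1/(4C_2),\bar h/2)$. Induction with (12) and (3) gives

$$\frac{M_t}{h_t}\ge\frac1{h_T}-2C_2\Sigma\ge\frac1{2h_T},\qquad h_t\le2h_TM_t\le\bar h,\qquad|\theta_t-\theta_T|\le2h_T\Sigma\le1.$$

So the state stays in the strip and $\sum_th_t<\infty$, which implies closing. For all sufficiently small $h_T$, this event has conditional probability at least $1/2$. Lemma 3 completes the proof.

**Part (c).** By (1), $\sum_t\mathbb E|V^y_t|^3<\infty$. Thus $V^y_t\to0$ and $\sum_t|B_t|^3<\infty$ almost surely. The independent variables $B_t-B_t^2/2$ have means $-1/(4(S_t+2))$ and variances $O(1/t)$. Since $\sum_t1/(t\log^2t)<\infty$, Kolmogorov's strong law gives

$$\log M_t=-\sum_{T\le s<t}\frac1{4(S_s+2)}+o(\log t).$$

As $\liminf_tS_t/t>1/4$, it follows that $\sum_tM_t=\infty$ almost surely.

On a closing path, (11) gives

$$b_t\to\tfrac14\big[\psi'(\theta_\infty-\omega^0)-\psi'(\theta_\infty-\omega^1)\big]>0.$$

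Equation (12) would then drive the positive quantity $M_t/h_t$ to $-\infty$. So closing has probability zero, and Proposition 1 gives debiasing.

**Part (a).** The process is now a time-homogeneous Markov chain. Let $\mathcal C_R$ be the set of states with $|e^0|,|e^1|\le R$. By the proof of (b), there is $\xi\in(0,1)$ such that the closing probability is at least $1/2$ from any state with $|\theta-\theta^*|\le R+1$ and $h\le\xi$. From a state in $\mathcal C_R$ with $h>\xi$, all $2S$ scores fall within $\xi$ of $\theta$ with probability bounded below, and this leads to such a state. The closing probability is therefore at least some $c_R>0$ throughout $\mathcal C_R$.

Now add (5) for the two labels, with $\eta=1$. Both have the same factor $w$. The bracket in (5) is bounded above and tends to $-\infty$ as $|e|\to\infty$. So $H(e^0_t)+H(e^1_t)$ has nonpositive drift outside some $\mathcal C_{R_0}$. Started at any round and stopped on entering $\mathcal C_{R_0}$, it is a nonnegative supermartingale and converges.

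Almost every path therefore either returns to $\mathcal C_{R_0}$ infinitely often or is bounded. In both cases it visits some $\mathcal C_R$ infinitely often, so the conditional probability of closing does not tend to zero. By Lévy's zero–one law, the algorithm closes almost surely. $\square$
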